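# Error Probabilities of IRS Assisted Beam-Index Modulation Without the Small Surface-Noise Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the beam-index modulation of Gopi, Kalyani and Hanzo, noise added at an intelligent reflecting surface (IRS) passes through the fading channel, so its covariance is random and depends on the signal path. Their main theorem approximates the probability that one detector metric exceeds another by neglecting this noise and replacing the Rician channel with a central one. We remove both simplifications. A single integral gives every such probability with a relative error of optimal order, uniformly in the signal-to-noise ratio (SNR) and in the geometry of the codewords. For large surfaces this error vanishes at every ratio of the two noise powers. We then treat the full maximum likelihood (ML) decision. Its transition probabilities are enclosed between bounds whose gap has twice the diversity order, also for channel-dependent phases. For large surfaces we determine the true symbol and bit error rates up to a factor $1+o(1)$, uniformly over all noise levels.

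## I. Introduction

Beam-index modulation conveys bits through a QAM/PSK symbol and through the choice of illuminated IRS elements [1]. Its analysis has two difficulties. The noise covariance depends on the channel, and the ML decision compares many dependent metrics $r_k$.

Theorem 1 of [1] approximates $\Pr\{r_j>r_k\}$ when codeword $i$ is sent. It assumes constant phases and negligible surface noise, uses a central Wishart approximation, and gives no error estimate. That approximation is known to be unreliable for zero-forcing receivers [2]. Fréchet's inequality is then used to bound the bit error rate (BER).

Without surface noise, one comparison is a Gaussian quadratic form, whose law is classical [3], [4]; see [5] for a recent treatment of definite forms. With surface noise, the case $k=i$ is governed by the output SINR of an MMSE receiver, whose law has been found for particular fading models [6], [7]. For non-collinear codewords, the case $k\ne i$ also involves an off-diagonal resolvent entry, which that law does not determine.

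For the full decision, work on spatial modulation uses union bounds, their asymptotics and their expurgations [8]–[11]. Han et al. [12] tighten the union bound in fading and describe exact evaluation for general constellations as open. Seifi and Khandani [13] treat independent channel states as a random code, again through a union bound.

This paper makes three contributions.

1. We evaluate all the probabilities in [1, Theorem 1] with a proved relative error, without requiring small surface noise.
2. We find the exact leading term of the true ML transition probabilities at any fixed noise ratio. This includes Scheme 3 of [1], which its theorem excludes.
3. We prove that a large beam-index codebook, with correlated fading and leaking or overlapping beams, has asymptotically the error rate of an explicit random code at every SNR.

| Quantity | In [1] | Here |
|---|---|---|
| $\Pr\{r_j>r_k\}$ | Approximation for negligible surface noise | Relative error of optimal order |
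| Transition probability | Fréchet bound | Two-sided bounds and exact leading term |
| Channel-dependent phases | Left to sampling | Covered by Theorem 2 |
| Error rate at all SNRs | Approximate upper bound | Factor $1+o(1)$ for large surfaces |

Sections II and III describe the schemes and the detector. Section IV states the theorems, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the spectral norm, and $\|v\|_S^2=v^HS^{-1}v$. The density of $\mathcal{CN}(0,S)$ is $\phi_S$. A standard matrix has independent $\mathcal{CN}(0,1)$ entries. The positive constant $c$ may change from line to line.

## II. IRS Assisted Beam-Index Modulation Schemes

Write $n=N_R$ for the number of receive antennas and $N=N_2$ for the number of beam indices. The codewords $x_1,\dots,x_\Omega\in\mathbb C^N$ are distinct and equiprobable. The channel is $H=\bar H+WC^{1/2}$, where $W$ is standard, $C\succ0$, and $\bar H$ has any rank. When $x_i$ is sent,
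$$y=Ax_i+w,\qquad w\mid H\sim\mathcal{CN}(0,\Sigma),\qquad \Sigma=\sigma_2^2HH^H+\sigma_R^2I .$$
Here $\sigma_2^2\ge0$ is the surface noise power and $\sigma_R^2>0$ is the receiver noise power. Put
$$d_k=x_k-x_i,\qquad \varepsilon=\sigma_R^2+\sigma_2^2\operatorname{tr}C,\qquad \bar\Sigma=\mathbb E\Sigma=\varepsilon I+\sigma_2^2\bar H\bar H^H .$$

### A. Schemes 1 and 2: Constant Phases

Here $A=H\Theta$ for a constant diagonal unitary matrix $\Theta$. We absorb $\Theta$ into $\bar H$ and $C$, so that $A=H$.

### B. Scheme 3: Channel-Dependent Phases

Here $H=[H_1,\dots,H_N]$ has blocks of size $n\times N_3$. As in Solution 1 of [1], the beam is constant across each block, although we allow leakage between blocks. The columns of $A$ are $g_m=H_m\theta_m(H_m)$, where $\theta_m$ is measurable and has entries of modulus one. We assume
$$\theta_m(aUH_m)=\theta_m(H_m)\quad(a>0,\ U\text{ unitary}),\qquad \|g_m\|\ge\|H_m\|. \tag{1}$$
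A maximizer of $\|H_m\theta\|$, selected as a function of $H_m^HH_m/\|H_m\|^2$, satisfies (1), because uniformly random phases give mean square $\|H_m\|^2$. Constant phases are the case $N_3=1$.

## III. Detector

The receiver knows $H$ and maximizes $r_k=-\|y-Ax_k\|_\Sigma^2$. These metrics have the same ordering as those of [1]. Ties have probability zero, since $A$ has a density (Lemma 2).

Let $P_{ij}$ be the probability of deciding $j$ when $i$ is sent. If the $n_b$-bit labels of $i$ and $j$ differ in $\nu_{ij}$ places, then
$$P_s=\frac1\Omega\sum_{i\ne j}P_{ij},\qquad \mathrm{BER}=\frac1{n_b\Omega}\sum_{i\ne j}\nu_{ij}P_{ij}.$$

## IV. Average Bit Error Rate Analysis

### A. Comparison of Two Metrics

Fix $i$ and $j\ne k$. Let $(\lambda_l,q_l)$ be orthonormal eigenpairs of $\bar\Sigma$, and set
$$D=[d_k,d_j],\quad Q_0=\operatorname{diag}(1,-1),\quad m_l=\frac{D^H\bar H^Hq_l}{\sqrt{\lambda_l}},\quad R_l=\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac{D^HCD}{\lambda_l}.$$
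Define
$$J=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\prod_{l=1}^n\frac{\exp\big(\mathrm i\omega\, m_l^HQ_0(I-\mathrm i\omega R_lQ_0)^{-1}m_l\big)}{\det(I-\mathrm i\omega R_lQ_0)}\,\frac{d\omega}{\omega}, \tag{2}$$
$$\delta=\frac{\sigma_2^2}{\varepsilon}\sqrt{n^2\operatorname{tr}C^2+2n\operatorname{tr}(\bar HC\bar H^H)} .$$

**Theorem 1.** Let the phases be constant, and let $K$ bound the Rician factors in the sense that
$$\|\bar H\|^2\le nK\operatorname{tr}C,\qquad \|\bar Hd\|^2\le nK\,d^HCd\quad\text{for }d\in\operatorname{span}\{d_j,d_k\}. \tag{3}$$
There are $c,\delta_0>0$, depending only on $n$ and $K$, such that $\delta\le\delta_0$ implies
$$\left|\frac{\Pr\{r_j>r_k\}}{J}-1\right|\le c\,\delta . \tag{4}$$
If $\bar H=0$, all the $R_l$ equal one matrix $R$, and
$$J=\frac12\left[1-\beta\sum_{l=0}^{n-1}\binom{2l}{l}\Big(\frac{1-\beta^2}4\Big)^l\right],\qquad \beta=\frac{R_{22}-R_{11}}{\sqrt{(R_{22}-R_{11})^2+4\det R}}. \tag{5}$$

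*Proof.* The proof is given in Appendix A. ∎

Because the error is relative, (4) remains informative for arbitrarily small probabilities. By (3),
$$\delta\le n\sqrt{1+2K}\;\frac{\sigma_2^2\operatorname{tr}C}{\sigma_R^2+\sigma_2^2\operatorname{tr}C}\;\sqrt{\frac{\|C\|_{\rm op}}{\operatorname{tr}C}} . \tag{6}$$
Thus the theorem covers the regime $\sigma_2/\sigma_R\to0$ of [1]. It also covers *every* noise ratio once $\operatorname{tr}C/\|C\|_{\rm op}$ is large. At $\sigma_2=0$ the equality $\Pr\{r_j>r_k\}=J$ is a classical computation. The new assertion is (4), and Section V shows that its order is optimal.

### B. Transition Probabilities

For $j\ne i$, consider the planar constellation $\{\zeta\in\mathbb C: x_i+\zeta d_j\text{ is a codeword}\}$. Let $V_{ij}$ be the Voronoi cell of the point $1$. If the ray from $0$ at angle $\alpha$ meets this cell, let $t_-(\alpha)<t_+(\alpha)\le\infty$ be the radii at which it enters and leaves. Define
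$$\Psi(Q)=\mathbb E\,e^{-\operatorname{tr}(A^H\Sigma^{-1}AQ)},\qquad L_{ij}=\frac1{2\pi}\int\big[\Psi(t_-^2d_jd_j^H)-\Psi(t_+^2d_jd_j^H)\big]\,d\alpha ,$$
where the second term is zero if $t_+=\infty$. Also set
$$G_{ij}=\frac n\pi\int_{V_{ij}}\frac{d^2\zeta}{|\zeta|^{2n+2}},\qquad Q_k=\tfrac19\big[d_jd_j^H+d_kd_k^H+(d_j-d_k)(d_j-d_k)^H\big].$$

**Theorem 2.** Consider any of the three schemes. Fix the codebook, the channel law and the ratio $\sigma_2/\sigma_R$. All asymptotics are as $\varepsilon\to0$.

1. At every SNR,
$$0\le L_{ij}-P_{ij}\le\sum_{k:\ d_k\notin\mathbb Cd_j}\Psi(Q_k). \tag{7}$$
The right side is $O(\varepsilon^{2n})$. For constant phases, $L_{ij}-P_{ij}$ has exact order $\varepsilon^{2n}$ whenever the sum is nonempty.

2. The limit $\Delta(d)=\lim_{u\downarrow0}n!\,u^{-2n}\,\mathbb E[\det\Sigma\cdot\mathbf 1\{\|Ad\|<u\}]$ exists for $d\neq0$, and
$$P_{ij}=G_{ij}\Delta(d_j)+o(\varepsilon^n). \tag{8}$$
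The constant $\Delta(d)/\varepsilon^n$ is positive if and only if $N_3=1$ or $d$ has at least two nonzero entries.

3. For constant phases, put $\tau=d^HCd$, $M=\bar H(I-dd^HC/\tau)$ and $C_d=C-Cdd^HC/\tau$. With $[a^lb^l]$ denoting coefficient extraction,
$$\Delta(d)=\frac{e^{-\|\bar Hd\|^2/\tau}}{\tau^n}\sum_{l=0}^n l!\,[a^lb^l]\det\begin{pmatrix}(\sigma_R^2+a)I&\sigma_2M\\-\sigma_2M^H&I+b\sigma_2^2C_d\end{pmatrix}. \tag{9}$$

*Proof.* The proof is given in Appendix B. ∎

This theorem places no restriction on $\delta$. For constant phases and $\sigma_2=0$, the bounds (7) are fully explicit, since (13) below gives
$$\Psi(Q)=\det(I+CQ/\sigma_R^2)^{-n}\exp\big(-\operatorname{tr}[\bar HQ(\sigma_R^2I+CQ)^{-1}\bar H^H]\big).$$

### C. Error Rates at Every SNR

Consider Schemes 1 and 2 with $N_T\ge1$ active beams. Let $B=[b_1,\dots,b_N]$ contain the beam patterns, including their leakage, and let
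$$x_k=s_k\sum_{m\in I_k}b_m,\qquad |I_k|=N_T .$$
The pairs $(s_k,I_k)$ are distinct, and $s_k$ lies in a finite constellation $\mathcal M\not\ni0$. Assume that for some $\kappa\ge1$,
$$\Omega\ge N^{N_T}/\kappa,\qquad \kappa^{-1}I\preceq C\preceq\kappa I,\qquad \kappa^{-1}I\preceq B^HB\preceq\kappa I,\qquad \max_m\|\bar Hb_m\|\le\kappa. \tag{10}$$
Let $\mu=\Omega^{-1}\sum_k\mathcal{CN}(\bar Hx_k,(x_k^HCx_k)I)$ and $\Lambda=\Omega\varepsilon^n$. For independent $Y\sim\mu$ and $\bar w\sim\mathcal{CN}(0,\bar\Sigma)$, define
$$P_\star=1-\mathbb E\exp\Big(-\Omega\,\mu\big\{u:\|Y+\bar w-u\|_{\bar\Sigma}<\|\bar w\|_{\bar\Sigma}\big\}\Big).$$
This is the Poisson form of Shannon's random-coding expression [14] for independent codewords drawn from $\mu$.

**Theorem 3.** There are $c$ and $N_0$, depending only on $n,N_T,\mathcal M,\kappa$, such that the following hold for all $N\ge N_0$, $\sigma_2\ge0$ and $\sigma_R>0$.

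1. The symbol error rate satisfies
$$\left|P_s/P_\star-1\right|\le c\min\{(1+\Lambda)N^{-1/2},\,N^{-1/5}\}. \tag{11}$$
2. If $\Omega=2^{n_b}$, then for every bit labelling,
$$\left|2\,\mathrm{BER}/P_\star-1\right|\le c\,n_b^{-1/10}. \tag{12}$$

*Proof.* The proof is given in Appendix C. ∎

That dependent Gaussian sums can behave locally like independent ones is the idea of local random energy model universality [15]. Theorem 3 establishes such behaviour for this detector, with a relative error.

## V. Examples

**Comparison with [1].** For $\bar H=0$, $\sigma_2=0$ and $k=i$, formula (5) recovers case 1 of [1, Theorem 1]. If instead $\|\bar Hd_j\|^2=nK\,d_j^HCd_j$, then (8) and (9), applied to two codewords, show that this case is too large at high SNR by the factor $(e^K/(1+K))^n$. Case 2 of that theorem also needs correction. For distinct $i,j,k$ it assigns values below $1/2$ to both $\Pr\{r_j>r_k\}$ and its complement.

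**Optimality of (4).** Take $n=1$, $\sigma_2=\sigma_R$, $k=i$, $d_j=e_1$,
$$C=I+\tfrac12(e_1e_2^T+e_2e_1^T),\qquad \bar H=(1,\sqrt N,0,\dots,0).$$
Then (3) holds with $K=2$, and $\delta\sim\sqrt{3/N}$. Apply (8) and (9) to this pair of codewords, and again with no surface noise and receiver noise power $\bar\Sigma$. As $\varepsilon\to0$,
$$\frac{\Pr\{r_j>r_i\}}J\to\frac{2N-\sqrt N}{2N+2}.$$
The relative error therefore has order $\delta$.

**Tightness of the union bound.** The pairwise probability corresponds to the half-plane $\operatorname{Re}\zeta>1/2$ in place of $V_{ij}$. A cell cannot equal the half-planes determined by two different neighbours. Hence, for constant phases, the union bound on the BER is asymptotically exact if and only if no three codewords lie on one complex line.

**Scheme 3.** Codewords on different ideal beams differ in two entries. By (8), the BER has diversity order exactly $n$ for every $N_3$. Phase rules satisfying (1) thus give no diversity gain.

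**A limiting error curve.** Let $\bar H=0$ and $x_k^HCx_k=1$ for all $k$, and let $N\to\infty$ with $\Lambda$ fixed. Theorem 3 and dominated convergence give
$$P_s\to1-\mathbb E\exp\big(-\Lambda\gamma_1^ne^{-\gamma_2}/n!\big),$$
where $\gamma_1,\gamma_2$ are independent $\Gamma(n,1)$ variables. For $n=1$ the limit is $1-\ln(1+\Lambda)/\Lambda$. When also $B=C=I$, the union bound tends to $\Lambda/2$. At $\Lambda=2$ that bound tends to $1$, whereas the true limit is about $0.451$.

## VI. Conclusions

The metric comparisons of [1] can be evaluated with a uniform relative error, with neither a central Wishart approximation nor negligible surface noise. The true ML error rate is determined at high SNR for all three schemes, and at every SNR for large surfaces with constant phases. We have not obtained an exact finite-size closed form for $\sigma_2>0$, and we have not evaluated the constants in Theorems 1 and 3 numerically.

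## Appendix A: Proof of Theorem 1

**The reference system.** Replace $\Sigma$ by $\bar\Sigma$ in both the noise law and the metrics. The vectors $\zeta_l=\lambda_l^{-1/2}[w-Hd_k,\ w-Hd_j]^Hq_l$ are then independent with laws $\mathcal{CN}(-m_l,R_l)$, and $r_j-r_k=\sum_l\zeta_l^HQ_0\zeta_l$.

For $\zeta\sim\mathcal{CN}(m,R)$ and Hermitian $Q$, Turin's formula [3] states that
$$\mathbb Ee^{s\zeta^HQ\zeta}=\frac{\exp\big(s\,m^HQ(I-sRQ)^{-1}m\big)}{\det(I-sRQ)} \tag{13}$$
when $s$ is imaginary or $sQ\preceq0$. A continuous variable with characteristic function $\varphi$ is positive with probability $\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\varphi(\omega)\,d\omega/\omega$ [4]. So $J$ is the probability of $r_j>r_k$ in the reference system.

If $\bar H=0$, let $a_+$ and $-a_-$ be the positive and negative eigenvalues of $RQ_0$. Then $J=\Pr\{a_+\gamma_1>a_-\gamma_2\}$ for independent $\Gamma(n,1)$ variables. This is the $\mathrm{Beta}(n,n)$ distribution function at $a_+/(a_++a_-)=(1-\beta)/2$, which is (5).

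**A normal form for the event.** Choose a basis matrix $E$ of $\operatorname{span}\{d_j,d_k\}$ with $E^HCE=I$. Put
$$Z=HE,\quad v=w/\sqrt\varepsilon,\quad X=[Z,v],\quad S=\Sigma/\varepsilon,\quad \bar S=\bar\Sigma/\varepsilon .$$
If $d_l=Ea_l$, then $w-Hd_l=Xu_l$ with $u_l=(-a_l^T,\sqrt\varepsilon)^T$. The vectors $u_j,u_k$ are linearly independent, so $u_ku_k^H-u_ju_j^H$ has one positive and one negative eigenvalue.

After a deterministic unitary change of the columns of $X$, the event $r_j>r_k$ therefore becomes
$$\|X_1\|_S<\eta\|X_2\|_S$$
for a deterministic $\eta>0$. There is at most one further column $X_3$. Write $\mathbf 1_S$ for the indicator of this event.

Take $W_0$, $T$ and $\rho=T(1+\|Z\|)^2$ from Lemma 1 with $p=13n+2$. Let $f$ be the density of $Z$, which is Gaussian with identity covariance and mean of squared norm at most $2nK$. Then
$$P:=\Pr\{r_j>r_k\}=\mathbb E_{W_0}\int\mathbf 1_S\,f(Z)\phi_S(v)\,dX,\qquad J=\int\mathbf 1_{\bar S}\,f(Z)\phi_{\bar S}(v)\,dX .$$
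Suppose first that $\eta\le1$.

**A lower bound for $J$.** We have $I\preceq\bar S\preceq(1+nK)I$. The reference event thus contains the region
$$\|X_1\|<\eta(1+nK)^{-1/2},\qquad 1\le\|X_2\|\le2,\qquad \|X_3\|\le1 .$$
The density is bounded below there, so $J\ge\eta^{2n}/c$.

**Changing the density.** Along $S_u=\bar S+u(S-\bar S)$, $0\le u\le1$, Lemma 1 gives
$$|\partial_u\phi_{S_u}(v)|\le\delta\rho^2\big(n+\|v\|_{S_u}^2\big)\phi_{S_u}(v)\le c\,\delta\rho^{n+2}e^{-\|v\|^2/(2\rho)} .$$
Now $e^{-\|v\|^2/(2\rho)}\le c\rho^{8n}(1+\|v\|)^{-16n}$, and $f$ absorbs every power of $1+\|Z\|$. With $\mathcal G=T^{9n+2}(1+\|X\|)^{-16n}$, it follows that
$$f\phi_S\le c\,\mathcal G,\qquad f\,|\phi_S-\phi_{\bar S}|\le c\,\delta\,\mathcal G . \tag{14}$$
For fixed $X_2$, the reference event has volume at most $c\eta^{2n}\|X_2\|^{2n}$ in $X_1$. The remaining real dimension is at most $4n$. Hence
$$\mathbb E\int\mathbf 1_{\bar S}\,f\,|\phi_S-\phi_{\bar S}|\,dX\le c\,\delta\eta^{2n}.$$

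**Changing the event.** On the shell $m-1\le\|X\|<m$ we have $\rho\le4Tm^2$. With $h=16\delta T^2m^4$, Lemma 1 gives $(1+h)^{-1}\bar S\preceq S\preceq(1+h)\bar S$. The two indicators can differ only if
$$(1+h)^{-1}\le\frac{\|X_1\|_{\bar S}}{\eta\|X_2\|_{\bar S}}\le1+h .$$
Within the shell, this set has volume at most
$$c\,\eta^{2n}m^{6n}h(1+h)^{2n-1}\le c\,\delta\eta^{2n}T^{4n}m^{14n}.$$
By (14),
$$\mathbb E\int|\mathbf 1_S-\mathbf 1_{\bar S}|\,f\phi_S\,dX\le c\,\delta\eta^{2n}\,\mathbb ET^{13n+2}\sum_{m\ge1}m^{-2n}\le c\,\delta\eta^{2n}.$$
Thus $|P-J|\le c\delta\eta^{2n}\le c\delta J$.

If $\eta>1$, the same argument applied to the complementary event gives $|P-J|\le c\delta$. The region used above with $\eta=1$ gives $J\ge1/c$. This proves (4). ∎

## Appendix B: Proof of Theorem 2

In this appendix, constants may depend on all the fixed data.

**Part 1.** Put $z=Ad_j$ and $\gamma=\|z\|_\Sigma^2$. Among codewords on the line through $x_i$ and $x_j$, the detector prefers the coordinate $\zeta$ nearest to $z^H\Sigma^{-1}w/\gamma$. Given $H$, this statistic is $\mathcal{CN}(0,1/\gamma)$. So $j$ wins on the line with conditional probability
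$$\ell(\gamma)=\frac\gamma\pi\int_{V_{ij}}e^{-\gamma|\zeta|^2}d^2\zeta\le e^{-\gamma/4}.$$
Polar coordinates, as in Craig's method [16], give $\mathbb E\ell(\gamma)=L_{ij}$.

If $j$ wins on the line but not overall, then $r_k>r_j>r_i$ for some $k$ off the line. Markov's inequality and completion of the square give
$$\Pr\{r_j>r_i,\ r_k>r_i\mid H\}\le\mathbb E\big[e^{(r_j+r_k-2r_i)/3}\mid H\big]=e^{-\operatorname{tr}(A^H\Sigma^{-1}AQ_k)} .$$
This proves (7).

The matrix $S=\Sigma/\varepsilon$ does not depend on $\varepsilon$, and $I/c\preceq S\preceq c(1+\|A\|^2)I$. Let $p(A,F)$ be the density in Lemma 2. For any matrix $Z$ with $n$ rows, the arithmetic–geometric mean inequality gives
$$e^{-\operatorname{tr}(Z^HS^{-1}Z)/9}\,p(A,F)\le c\exp\Big(-\frac{\|Z\|^2}{c(1+\|A\|^2)}-\frac{\|A\|^2}c\Big)\le c'e^{-(\|Z\|+\|A\|^2)/c'}. \tag{15}$$
Take $Z=A[d_j,d_k]/\sqrt\varepsilon$ as $4n$ of the real integration variables. The Jacobian is a constant times $\varepsilon^{2n}$, so $\Psi(Q_k)=O(\varepsilon^{2n})$.

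For the matching lower bound with constant phases, fix $k$ off the line. Put $z_l=Hd_l/\sqrt\varepsilon$ and $v=w/\sqrt\varepsilon$. Restrict the remaining coordinates of $H$ to a unit ball, and require
$$1<\|v\|<2,\qquad a<\|z_j-v\|<2a,\qquad\|z_k-v\|<a^2 .$$
For $\varepsilon\le1$, both $S$ and $S^{-1}$ are bounded on this event. For a sufficiently small fixed $a>0$, codeword $j$ therefore wins on its line and loses to $k$. The event has probability at least $\varepsilon^{2n}/c$.

**Part 2.** Write $d=d_j$ and $A=A'+\sqrt\varepsilon\,z'd^H/\|d\|^2$, where $A'd=0$. By Lemma 2,
$$\varepsilon^{-n}L_{ij}=\|d\|^{-2n}\iiint\ell(\|z'\|_S^2)\,p(A,F)\,dz'\,dA'\,\nu(dF).$$
By (15) and the continuity assertion of Lemma 2, dominated convergence lets us replace $A$ by $A'$ in the limit. For fixed $S$, Fubini's theorem gives
$$\int\ell(\|z'\|_S^2)\,dz'=\pi^nG_{ij}\det S .$$
Hence $\varepsilon^{-n}L_{ij}$ tends to $G_{ij}$ times
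$$\pi^n\|d\|^{-2n}\iint\det S\;p(A',F)\,dA'\,\nu(dF). \tag{16}$$
The same substitution, with $u$ in place of $\sqrt\varepsilon$, shows that $\Delta(d)/\varepsilon^n$ exists and equals (16). Together with Part 1, this proves (8).

The integrand in (16) is positive almost everywhere, unless $N_3>1$ and $A'd=0$ forces a column of $A'$ to vanish. In that case it is zero. A column is forced to vanish exactly when $d$ has one nonzero entry.

**Part 3.** We have $Hd\sim\mathcal{CN}(\bar Hd,\tau I)$. Given $Hd=0$, the matrix $H$ has mean $M$ and independent rows of covariance $C_d$. Thus
$$\Delta(d)=\tau^{-n}e^{-\|\bar Hd\|^2/\tau}\;\mathbb E\left[\det\begin{pmatrix}\sigma_R^2I&\sigma_2H\\-\sigma_2H^H&I\end{pmatrix}\,\middle|\,Hd=0\right].$$
Rotate the columns so that $C_d$ is diagonal, and expand the determinant as in the matching argument of Godsil and Gutman [17]. A centred entry in position $(p,q)$ of $H$ survives the expectation only together with its conjugate. Such a pair forms a transposition, contributes $+\sigma_2^2(C_d)_{qq}$, and deletes the corresponding two rows and columns.

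Given $l$ row indices and $l$ column indices of $H$, there are $l!$ pairings. Each leaves the same principal minor of the mean block matrix. The coefficient of $a^lb^l$ in (9) is the sum of these weighted minors. ∎

## Appendix C: Proof of Theorem 3

Write $t=N_T$ and $x_k=Ba_k$. By (10), the numbers $x_k^HCx_k$, and $d_k^HCd_k$ for $k\ne i$, lie in $[1/c,c]$. Also $\|\bar Hx_k\|\le c$ and $\|\bar H\|^2\le\kappa^3N$. Hence $\varepsilon I\preceq\bar\Sigma\preceq c\varepsilon I$, and (6) gives $\delta\le cN^{-1/2}$. For large $N$, Lemma 1 applies to the span of each nonzero $d_k$.

Write $w=\Sigma^{1/2}\xi$, with $\xi$ standard and independent of $H$. Define
$$\mathcal B=\Sigma^{1/2}\{u:\|u-\xi\|<\|\xi\|\},\qquad\bar{\mathcal B}=\bar\Sigma^{1/2}\{u:\|u-\xi\|<\|\xi\|\}.$$
Then $r_k>r_i$ if and only if $Hd_k\in\mathcal B$. Moreover $P_\star=1-\mathbb Ee^{-\Omega\mu(Y+\bar{\mathcal B})}$, and the volume $|\bar{\mathcal B}|$ is comparable to $\varepsilon^n\|\xi\|^{2n}$.

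In Steps 1–3 we fix $i$ and assume $\Lambda\le N^{1/2}$, so that $\varepsilon^n\le\kappa N^{-1/2}\le1$.

**Step 1: Removing the random covariance.** Put $u=Hd_k/\sqrt\varepsilon$, and use Lemma 1 with $p=4n$. The matrix $X=S^{1/2}-\bar S^{1/2}$ satisfies $S^{1/2}X+X\bar S^{1/2}=S-\bar S$. Testing this identity on eigenvectors of $X$, and using $\bar S\succeq I$, gives $\|X\|_{\rm op}\le\delta\rho$. Therefore $\|S^{-1/2}-\bar S^{-1/2}\|_{\rm op}\le\delta\rho^{3/2}$.

If $Hd_k$ lies in exactly one of $\mathcal B$ and $\bar{\mathcal B}$, then $\|u\|\le2\sqrt\rho\,\|\xi\|$, and consequently
$$\big|\,\|\bar S^{-1/2}u-\xi\|-\|\xi\|\,\big|\le2\delta\rho^2\|\xi\| .$$
Condition on $T$ and $\xi$. On $m-1\le\|Z\|<m$, this confines $Hd_k$ to a set of volume at most $c\delta\varepsilon^n\|\xi\|^{2n}(Tm^2)^{4n}$, where its density is at most $ce^{-m^2/4}$. Summing over $m$ and averaging gives
$$\Pr\{Hd_k\in\mathcal B\triangle\bar{\mathcal B}\}\le c\delta\varepsilon^n,\qquad\text{and hence}\qquad\Pr\{r_k>r_i\}\le c\varepsilon^n . \tag{17}$$

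Replacing $\mathcal B$ by $\bar{\mathcal B}$ thus changes the error probability by at most $c\Lambda N^{-1/2}$. At most $cN^{t-1}$ competitors have $I_k\cap I_i\ne\emptyset$. Discarding them costs at most $c\Lambda/N$.

**Step 2: Poisson approximation.** Since $\kappa^{-2}I\preceq B^HCB\preceq\kappa^2I$, we may write $HB=H'+\kappa^{-1}W'$. Here $W'$ is standard, and $H'$ is an independent Gaussian matrix with row covariance at most $\kappa^2I$.

Condition on $\xi$, on $H'$, and on the columns of $W'$ indexed by $I_i$. This fixes $Y=Hx_i$. For each support $I$ disjoint from $I_i$, let $\mathcal E_I$ be the event that $Hx_k\in Y+\bar{\mathcal B}$ for some $k$ with $I_k=I$. It depends only on the columns of $W'$ indexed by $I$. Even given all but one of these columns, its probability is at most $c|\bar{\mathcal B}|$.

We use the Chen–Stein bound of [18, Theorem 1]. Suppose each event $\mathcal E_I$ is independent of the family of events outside a neighbourhood $\mathcal N_I\ni I$. With $p_I=\Pr(\mathcal E_I)$ and $L=\sum_Ip_I$,
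$$\big|\Pr\{\text{no }\mathcal E_I\text{ occurs}\}-e^{-L}\big|\le\frac1L\sum_I\Big[\sum_{I'\in\mathcal N_I}p_Ip_{I'}+\sum_{I'\in\mathcal N_I\setminus\{I\}}\Pr(\mathcal E_I\cap\mathcal E_{I'})\Big].$$
Let $\mathcal N_I$ consist of the supports that meet $I$. Every summand is at most $cp_I|\bar{\mathcal B}|$, so the right side is at most $cN^{t-1}|\bar{\mathcal B}|$. Its expectation is at most $c\Lambda/N$.

**Step 3: The Poisson mean.** Let $\psi_k$ be the density of $\kappa^{-1}W'a_k$, and set
$$\Phi(z)=\sum_{k:\ I_k\cap I_i=\emptyset}\psi_k(z-H'a_k),\qquad L'=\int_{\bar{\mathcal B}}\Phi(Y+u)\,du .$$
Then $L\le L'\le c\Omega|\bar{\mathcal B}|$.

Suppose two received codewords $sg$ and $s'g$ with the same support both lie in $Y+\bar{\mathcal B}$. The identity $(s-s')Y=s'(sg-Y)-s(s'g-Y)$ then forces $\|Y\|\le c\sqrt\varepsilon\|\xi\|$. So $L=L'$ whenever this inequality fails. Since $Y$ has a bounded density,
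$$\mathbb E(L'-L)\le c\Lambda\varepsilon^n\le c\Lambda N^{-1/2}.$$

Each column of $H'$ enters at most $cN^{t-1}$ terms of $\Phi(z)$, and each term has bounded gradient. The Gaussian Poincaré inequality gives $\operatorname{Var}\Phi(z)\le cN^{2t-1}$. If $f$ is the density of $\mu$, then also $|\mathbb E\Phi(z)-\Omega f(z)|\le cN^{t-1}$. Hence
$$\sup_z\mathbb E|\Phi(z)-\Omega f(z)|^2\le c\,\Omega^2/N .$$

Given $H'$, the vector $Y$ has density $\psi_i(y-H'a_i)$. The second moment of this quantity is at most $cf_i(y)$, where $f_i$ is the Gaussian density of $Hx_i$. By Cauchy–Schwarz, for every $u$,
$$\mathbb E|\Phi(Y+u)-\Omega f(Y+u)|\le c\,\Omega N^{-1/2}\int\sqrt{f_i(y)}\,dy\le c\,\Omega N^{-1/2}.$$
Since $\xi$ is independent of $(H',Y)$, we obtain $\mathbb E|L'-\Omega\mu(Y+\bar{\mathcal B})|\le c\Lambda N^{-1/2}$.

Combining the three steps and averaging over $i$ yields
$$|P_s-P_\star|\le c\Lambda N^{-1/2}\qquad(\Lambda\le N^{1/2}). \tag{18}$$

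**Step 4: All noise levels.** For $\varepsilon\le1$, restrict to $\|Y\|\le1$ and $1\le\|\xi\|\le2$. There $f\ge1/c$ on $Y+\bar{\mathcal B}$, so
$$P_\star\ge\min(1,\Lambda)/c . \tag{19}$$

Next write
$$1-P_\star=\iint\phi_{\bar\Sigma}(y-u)\,e^{-\Omega\mu\{u':\,\|y-u'\|_{\bar\Sigma}<\|y-u\|_{\bar\Sigma}\}}\,\mu(du)\,dy .$$
For fixed $y$ and $u\sim\mu$, the $\mu$-measure in the exponent is uniform on $[0,1]$. The inner integral is therefore at most $c/\Lambda$. Use this for $\|y\|\le\ln\Lambda$, and use $\mathbb Ee^{\|Y+\bar w\|}\le c$ for the remaining $y$. This gives
$$1-P_\star\le c(\ln\Lambda)^{2n}/\Lambda\le c\Lambda^{-4/5}\qquad(2\le\Lambda\le N^{1/2}). \tag{20}$$

At $\Lambda=N^{1/4}$, both $P_s$ and $P_\star$ are at least $1-cN^{-1/5}$, by (18) and (20). Increasing both noise powers by a common factor enlarges $\mathcal B$ and $\bar{\mathcal B}$, so it increases $P_s$ and $P_\star$. The same lower bound therefore holds for all $\Lambda\ge N^{1/4}$. Together with (18) and (19), this proves (11).

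**Step 5: Bit errors.** The labels exhaust the binary cube, so $\Omega^{-1}\sum_j|1-2\nu_{ij}/n_b|\le n_b^{-1/2}$. By (17),
$$|2\,\mathrm{BER}-P_s|\le c\Lambda n_b^{-1/2}.$$
Since $n_b$ is comparable to $\ln N$, this and (11), (19) prove (12) for $\Lambda\le\Lambda_0:=n_b^{1/4}$.

For larger $\Lambda$, let $\chi_l\in\{\pm1\}$ be the transmitted bits, and put
$$\alpha=\frac1{n_b}\sum_l\mathbb E\big(\mathbb E[\chi_l\mid y,H]\big)^2 .$$
Cauchy–Schwarz gives $|1-2\,\mathrm{BER}|\le\sqrt\alpha$. If $i'$ is a conditionally independent sample from the posterior of the transmitted index $i$, then $\alpha=\mathbb E(1-2\nu_{ii'}/n_b)$.

Optimality of the ML detector gives $\Pr\{i'=i\}\le1-P_s$. Let $p_i,p_j$ be the output densities given $H$. For $j\ne i$,
$$\Pr\{i'=j\mid i\}\le\mathbb E\int\frac{p_ip_j}{p_i+p_j}\,dy\le\mathbb E\int\min(p_i,p_j)\,dy\le c\varepsilon^n,$$
because the last expectation is twice the pairwise error probability.

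At $\Lambda=\Lambda_0$, (18) and (20) now give
$$\alpha\le1-P_s+c\Lambda_0n_b^{-1/2}\le cn_b^{-1/5}.$$
A receiver that knows $H$ can simulate a common increase of both noise powers. By Jensen's inequality, such an increase cannot raise $\alpha$. Thus for all $\Lambda\ge\Lambda_0$ we have $|1-2\,\mathrm{BER}|\le cn_b^{-1/10}$ and $1-P_\star\le cn_b^{-1/5}$. This proves (12). ∎

## Appendix D: Conditional Bounds on $\Sigma$

**Lemma 1.** Let $p\ge2$ be an integer. Let $E$ have at most two columns, with $E^HCE=I$, and assume (3) on its column space. Put
$$U=C^{1/2}E,\quad Z=HE,\quad W_0=W(I-UU^H),\quad S=\Sigma/\varepsilon,\quad\bar S=\bar\Sigma/\varepsilon .$$
Then $Z$ and $W_0$ are independent and determine $H$. If $\delta\le1/(8(n+p))$, there is a function $T\ge1$ of $W_0$ with $\mathbb ET^p\le c(n,K,p)$ such that, for $\rho=T(1+\|Z\|)^2$,
$$\|S-\bar S\|\le\delta\rho,\qquad\rho^{-1}I\preceq S\preceq\rho I,\qquad I\preceq\bar S\preceq\rho I .$$

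*Proof.* The first assertion follows from $Z=\bar HE+WU$ and $U^HU=I$. If $\delta=0$, take $T=1+nK$. Assume from now on that $\delta>0$.

Expanding $HH^H$ shows that $\mathbb E\|S-\bar S\|^2=\delta^2$. Define $T_1^2=\delta^{-2}\mathbb E[\|S-\bar S\|^2\mid W_0]$. A Gaussian polynomial of degree at most two has $L^p$ norm at most $p-1$ times its $L^2$ norm [19, Ch. 5]. Applying this entrywise, and using Jensen's inequality, gives $\mathbb ET_1^p\le c$.

For fixed $W_0$, the matrix $S-\bar S$ is a polynomial of degree at most two in the at most $4n$ real coordinates of $WU$. All norms on this finite-dimensional space of polynomials are equivalent, and $\|\bar HE\|^2\le2nK$. Therefore
$$\|S-\bar S\|\le c\,\delta\,T_1(1+\|Z\|)^2 .$$

It remains to find a function $T_2$ of $W_0$ with $S\succeq I/T_2$ and $\mathbb ET_2^p\le c$. If $\sigma_R^2\ge\varepsilon/2$, take $T_2=2$.

Otherwise, let $\Pi$ project onto the orthogonal complement of the columns of $CE$ and $\bar H^H$. Its corank is at most $n+2$, and $H\Pi=WC^{1/2}\Pi=W_0C^{1/2}\Pi$. Hence
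$$S\succeq S_0:=\frac{\sigma_2^2}\varepsilon H\Pi H^H=\sum_l\omega_lv_lv_l^H .$$
Here $S_0$ depends only on $W_0$, the $v_l$ are independent standard vectors, and $\omega_1\ge\omega_2\ge\cdots$ are the eigenvalues of $\sigma_2^2C^{1/2}\Pi C^{1/2}/\varepsilon$, extended by zeros. Since $\sigma_2^2\|C\|_{\rm op}/\varepsilon\le\delta/n$, we have $\omega_1\le\delta$ and $\sum_l\omega_l\ge\frac12-3\delta$.

Group the indices into consecutive blocks of length $q=n+p$. Then $S_0\succeq\sum_{b\ge1}\omega_{bq}M_b$, where the $M_b$ are standard complex Wishart matrices with $q$ degrees of freedom, and
$$\sum_{b\ge1}\omega_{bq}\ge\frac1q\sum_{l>q}\omega_l\ge\frac1{4q}.$$
Put $T_2=1/\lambda_{\min}(S_0)$. Convexity of $x^{-p}$ gives $\mathbb ET_2^p\le(4q)^p\,\mathbb E(\operatorname{tr}M_1^{-1})^p$. This is finite, because each diagonal entry of $M_1^{-1}$ is the reciprocal of a $\Gamma(p+1,1)$ variable. Finally take $T=c(1+T_1)+T_2$. ∎

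## Appendix E: Distribution of $A$

For $g\in\mathbb C^n\setminus\{0\}$, choose measurably a unitary matrix $U(g)$ that depends only on $g/\|g\|$ and has this vector as its first column. Using Gram–Schmidt on $g,e_2,\dots,e_n$, we may take it continuous wherever the first entry of $g$ is nonzero. For $A=[g_1,\dots,g_N]$ and $F=[F_1,\dots,F_N]$, let $H(A,F)$ have blocks $\|g_m\|U(g_m)F_m$.

**Lemma 2.** Assume (1), and let $f_H$ be the density of $H$. There is a finite nonzero measure $\nu$ such that, for every measurable $\chi\ge0$,
$$\mathbb E\chi(H)=\iint\chi(H(A,F))\,p(A,F)\,dA\,\nu(dF),\qquad p(A,F)=f_H(H(A,F))\prod_m\|g_m\|^{2n(N_3-1)} .$$
For $\nu$-almost every $F$, the following hold.

1. The effective channel of $H(A,F)$ is $A$.
2. $\|H(A,F)\|\le\|A\|$ and $p(A,F)\le ce^{-\|A\|^2/c}$.
3. For each $d\ne0$, the map $H(\cdot,F)$ is continuous at almost every point of $\{A:Ad=0\}$.

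*Proof.* We decompose Lebesgue measure on one block. For $O$ on the unit sphere of $\mathbb C^{n\times N_3}$, put $h=O\theta_m(O)$ and $F(O)=U(h)^HO/\|h\|$. By (1), $1\le\|h\|\le\sqrt{N_3}$ and $F\theta_m(F)=e_1$. For a Haar unitary matrix $V$, polar coordinates and unitary invariance give
$$\int\chi(H_m)\,dH_m=\int\|h\|^{-2nN_3}\int_0^\infty\mathbb E_V\,\chi(aVF(O))\,a^{2nN_3-1}\,da\,dO .$$
Write $V=U(Ve_1)V'$. The matrix $V'$ is Haar on the stabilizer of $e_1$ and independent of the uniform vector $Ve_1$. Absorb $V'$ into $F$ and substitute $g=aVe_1$. This gives the factor $\|g\|^{2n(N_3-1)}dg$ and a finite measure in $F$. Taking the product over blocks proves the formula.

Assertions 1 and 2 follow from $F_m\theta_m(F_m)=e_1$ and $N_3^{-1/2}\le\|F_m\|\le1$.

For assertion 3, each column $g_m$, restricted to $\{Ad=0\}$, is either identically zero or a surjective linear map onto $\mathbb C^n$. In the first case the block is continuous at $g_m=0$, since its norm is at most $\|g_m\|$. In the second case the first entry of $g_m$ is nonzero almost everywhere. ∎
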